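# Bayes consistency with a fixed number of neighbors: selective sampling under bounded noise

Claude

*Autonomous unpublished manuscript*

## Abstract

On an i.i.d. sample with noisy labels, a nearest neighbor classifier needs a growing number of neighbors to reach the Bayes risk. We show that selective sampling removes this need. We work in $\mathbb R^d$, $d\ge2$, with an almost everywhere continuous density, a decision boundary of probability zero, and noise at most $\nu<1/2$. The learner makes occasional random queries. If $\nu$ is below a small constant depending on $d$, then querying the points whose two nearest labeled neighbors disagree drives the expected risk of the plain 1-NN classifier to the Bayes risk (in time average when $d=2$). For any $\nu<1/2$, a related rule does the same with a number of neighbors that depends only on $d$ and $\nu$. When the classes are Lipschitz domains with regular densities, this rule has time-averaged excess risk $O(n^{-1/d})$ and uses $O(n^{1-1/d})$ labels, both in expectation. This matches the minimax rate for active learning, with no logarithmic factor.

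## 1. Introduction

Let $(X,Y)$ be a random point of $\mathbb R^d\times\{0,1\}$. Write $\mu$ for the law of $X$, $\eta(x)=\mathbb E(Y|X=x)$ for the regression function, $h^*=1(\eta\ge1/2)$ for the Bayes rule, and $R^*$ for its risk. A *selective sampler* sees the instances of an i.i.d. stream $(X_1,Y_1),(X_2,Y_2),\dots$ one at a time, and chooses which labels to buy. It predicts with a nearest neighbor rule built on all the labels it has bought.

Suppose each label differs from $h^*$ with probability $\nu\in(0,1/2)$. If every label is bought, the 1-NN risk tends to $2\nu(1-\nu)$ while $R^*=\nu$, and no fixed number of neighbors closes the gap (Cover and Hart, 1967). Selection can make matters much worse. Dasgupta (2012) gave a strategy that queries each $X_n$ with probability at least $1/n$ and yet pushes the 1-NN risk to $1-\nu$. He recovered the classical bounds by hiding from the sampler the labels used for prediction. He also suggested, but did not analyze, strategies that look only at how mixed the nearby labels are. The simplest is the first example in his paper:

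> (S0) Query $X_n$ if its two nearest queried neighbors have different labels.

We find that the dependencies created by this rule correct the noise. A wrong label attracts queries. These mostly return the right label, and they fence the wrong one in. Some of them are wrong as well and must be fenced in turn, but the region controlled by wrong labels still vanishes.

Our results assume that $d\ge2$, that the distribution is mildly regular, that the noise is at most $\nu$, and that the learner adds a vanishing rate of random queries.

- If $\nu$ is below a constant depending on $d$, then under (S0) the expected 1-NN risk tends to $R^*$ itself, in time average for $d=2$ and along the whole sequence for $d\ge3$ (Theorem 3). Only $o(n)$ labels are bought, and the result is better than buying all of them. The same holds, with a threshold depending on $k$, for rules that query with positive probability exactly when $k$ neighbors are not unanimous.
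- For any $\nu<1/2$, a rule that queries near tied votes reaches $R^*$ with a fixed number of neighbors, depending only on $d$ and $\nu$ (Theorem 4).
- For Lipschitz decision regions with regular densities, this second rule has time-averaged excess risk $O(q^{-1/(d-1)})$ using $O(q)$ labels, both in expectation (Theorem 12).

We do not optimize constants. The noise threshold in the first result is very small, and the number of neighbors in the second is very large. The proofs do not cover $d=1$.

### Related work

Stone (1977) proved that the $k_n$-NN rule is universally consistent on i.i.d. data when $k_n\to\infty$ and $k_n/n\to0$. Work on adaptive sampling has treated dependence on noisy labels as a hazard. Goetz and Tewari (2019) extend Dasgupta's counterexample to growing $k_n$, in a pool setting. Rittler and Chaudhuri (2022) restrict the learner to two rounds. Bhattacharjee et al. (2025) prove online consistency for growing $k_n$ when the sampling process is uniformly absolutely continuous. Joseph et al. (2013) prove convergence of disagreement heuristics when there is no noise.

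Bayes-consistent 1-NN classifiers are known, both passive (Kontorovich and Weiss, 2015) and active (Kontorovich et al., 2016). They delete or relabel training points, at a scale chosen by model selection. Here nothing is deleted, relabeled or withheld.

For Lipschitz boundaries and bounded noise, Castro and Nowak (2008) give a lower bound of order $q^{-1/(d-1)}$ on the excess risk after $q$ queries. Their upper bound, and that of Dasarathy et al. (2015), match it up to logarithmic factors. The region-based method of Dasgupta and Freund (2023) likewise uses votes of logarithmic size.

Two ingredients of our analysis have precedents. The comparison between sums of small powers of distances and covering numbers is familiar from spanning trees (Kozma et al., 2006). The use of brackets to control adaptively chosen points of bounded density follows Haghtalab et al. (2020).

## 2. Preliminaries

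Throughout, $d\ge2$, distances are Euclidean, and $\mu$ has a density $f$. We write $B(x,r)$ for the open ball, and normalize volume and integrals so that $\mathrm{vol}\,B(x,r)=r^d$.

Let $Q_n$ be the set of points queried up to time $n$, let $T_n$ be the classifier at that time, and let $R_n$ be its risk. A point is *generic* if its distances to the points of $Q_n$ are distinct. Almost every point is generic, so distance ties may be broken arbitrarily.

Fix an integer $k\ge2$. Let $r_n(x)$ be the distance from $x$ to its $k$th nearest neighbor in $Q_n$, or $\infty$ if $|Q_n|<k$. This is nonincreasing in $n$ and 1-Lipschitz in $x$. The *reach* of a query $X_t$ is $r_{t-1}(X_t)$.

**Lemma 1** *A set in which all distances are less than $\rho$ contains at most $k$ queries of reach at least $\rho$.*

**Proof** A $(k+1)$st such query would have $k$ earlier ones at distance less than $\rho$. ■

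The symbol $C_d$ denotes a number of the form (absolute constant)$^d$. The symbol $C$ denotes a constant that may depend on $d$, $\nu$ and the strategy. The symbol $Z$ denotes a nonnegative random variable with $\Pr(Z>\lambda)\le Ce^{-\lambda/C}$ for all $\lambda$. All three may change from one occurrence to the next.

**Lemma 2** *Let $(\xi_t)$ be adapted to a filtration, with conditional means $\pi_t$ given the past. All sums below run over $t\le n$.*

*(a) If $0\le\xi_t\le1$, then $\sum\xi_t\le2\sum\pi_t+Z$ and $\sum\pi_t\le2\sum\xi_t+Z$.*

*(b) If $|\xi_t|\le1/2$ and $\pi_t\le0$, then $\sum\xi_t\le\sum\xi_t^2+Z$.*

**Proof** We have $e^x\le1+2x$ and $e^{-x}\le1-x/2$ on $[0,1]$, and $e^{x-x^2}\le1+x$ on $[-1/2,1/2]$. So in the respective cases, the exponentials of $\sum(\xi_t-2\pi_t)$, $\sum(\pi_t/2-\xi_t)$ and $\sum(\xi_t-\xi_t^2)$ are supermartingales. Apply Markov's inequality. ■

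## 3. Consistency with a fixed number of neighbors

### 3.1. Model and results

We make two assumptions. Neither requires $\eta$ to be continuous.

> (A1) For $\mu$-almost every $x$, the density $f$ is continuous at $x$ and $h^*$ is constant near $x$.
>
> (A2) $\min(\eta,1-\eta)\le\nu$ everywhere.

Fix $c\in[0.99,1]$ and let $a_n=n^{-c}$. At step $n$ the learner tosses an independent coin, and with probability $a_n$ it queries $X_n$. We call this a *background* query. Otherwise it may make a *focused* query. It always does so if $|Q_{n-1}|<k$, and after that it follows one of two rules.

> (H) Fix a function $g$ with $g(0)=0$ and $0<g(i)\le1$ for $i\ge1$. If $j$ of the $k$ nearest queried neighbors of $X_n$ have label 1, query with probability $g(\min(j,k-j))$. Predict with the 1-NN rule.

Rule (S0) is the case $k=2$, $g(1)=1$.

For the second rule, let $k$ be even. Call $y\in\mathbb R^d$ *split* if some closed ball centered at $y$ contains exactly $k$ queried points, half with each label.

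> (V) Query $X_n$ if $|X_n-y|<r_{n-1}(y)/2$ for some split point $y$. Predict with the $(k-1)$-NN rule.

Below, $C_0$ is a sufficiently large absolute constant.

**Theorem 3** *Assume (A1) and (A2) with $\nu\le1/(kC_0^d)$. Under (H), $\mathbb E|Q_n|=o(n)$ and $\frac1n\sum_{t\le n}\mathbb ER_t\to R^*$. If $d\ge3$, then also $\mathbb ER_n\to R^*$.*

**Theorem 4** *For every $d\ge2$ and $\nu<1/2$ there is a number $k_0(d,\nu)$ with the following property. Assume (A1) and (A2), and suppose that $k\ge k_0(d,\nu)$ or $\nu\le1/(kC_0^d)$. Under (V), $\mathbb E|Q_n|=o(n)$ and $\mathbb ER_n\to R^*$.*

For the rest of this section, the hypotheses of one of these theorems are in force.

### 3.2. Analysis outline

Call a ball $U$ *clean* if $h^*$ takes a single value $b$ on $U$ and $0<\sup_Uf\le2\inf_Uf<\infty$. We study one clean ball at a time, assuming nothing about the queries outside it. A label is *wrong* if it differs from $b$.

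The strategies are invariant under translation and scaling, so we take $U=B(0,1)$. Then
$$\tfrac12\mu(U)\,\mathrm{vol}(G)\le\mu(G)\le2\mu(U)\,\mathrm{vol}(G)\qquad\text{for }G\subset U.$$
Put $U'=B(0,1/2)$ and $U''=B(0,3/4)$. Let $A_t$ be the *active set*, on which the rule calls for a focused query with positive probability at step $t+1$. Fix a horizon $n$, and set
$$s=\frac1{50},\qquad m=\mu(U)\sum_{t\le n}a_t.$$
Thus $m$ is the expected number of background queries in $U$.

The proof rests on three facts.

1. The right label is predicted on more than half of $U'$ (Lemma 8).
2. Only $O(n^s)$ queries are made in $U''$, so the active set there is usually tiny (Lemma 9).
3. If both labels are predicted on substantial parts of $U'$, the active set is not tiny (Lemmas 10 and 11).

Together these force the right label to occupy nearly all of $U'$. The first two come from a potential function, which shows that the cascade of queries caused by noise is sparse.

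### 3.3. A potential function

Choose a deterministic length $\ell\in(0,1]$ with $m\ell^d\le K_0k$, where $K_0=256\cdot66^d$. Let $D(x)=\mathrm{dist}(x,U^c)$. For a finite set $S\subset U$, define
$$\sigma(x,S)=\min\{\mathrm{dist}(x,S),\,D(x)/2,\,\ell\},\qquad \Phi(S)=\int_U\left(\frac{D(x)}{\sigma(x,S)}\right)^{d-s}dx.$$
The function $\sigma(\cdot,S)$ is 1-Lipschitz on $\mathbb R^d$, and $\Phi(\emptyset)\le2^d\ell^{s-d}$.

**Lemma 5** *For $y\in U$, $\ \Phi(S\cup\{y\})-\Phi(S)\le C_d\,D(y)^{d-s}\sigma(y,S)^s$. In particular, $\Phi$ is finite.*

**Proof** Write $\lambda=\sigma(y,S)$ and $u=|x-y|$. The integrand changes at $x$ only if $u<\sigma(x,S)\le D(x)/2$, which implies $D(x)<2D(y)$. Also $\sigma(x,S)\le u+\lambda$. The increase is therefore at most
$$(2D(y))^{d-s}\int_0^\infty\left(u^{s-d}-(u+\lambda)^{s-d}\right)d\cdot u^{d-1}\,du.$$
Bound the difference by $u^{s-d}$ for $u\le\lambda$, and by $d\lambda u^{s-d-1}$ for $u>\lambda$. The integral is then at most $(d/s+d^2/(1-s))\lambda^s$. ■

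A *seed process* is an adapted sequence of finite sets $\emptyset=S_0\subset S_1\subset\cdots\subset U$ such that, with $\sigma_t=\sigma(\cdot,S_t)$,
$$\sigma_t(x)\le33\,r_t(x)\quad\text{for almost every }x\in U\text{ with }x\in A_t\text{ or }T_t(x)\ne b.\tag{1}$$
Informally, focused queries and errors occur only near seeds. Write $\Phi_t=\Phi(S_t)$, and give step $t$ the weight
$$\omega_t=D(X_t)^{d-s}\,\sigma_{t-1}(X_t)^s\,1(X_t\text{ is queried})\in[0,1],\qquad\Omega=\sum_{t\le n}\omega_t.$$

**Lemma 6** *For any seed process, $\Omega\le C_d\,k\,\Phi_n+2m\ell^s+Z$.*

**Proof** By Lemma 2(a), background queries contribute at most $2m\ell^s+Z$.

Consider a focused query $X_t\in U$. Put $\lambda_t=\sigma_{t-1}(X_t)$ and $B_t=B(X_t,\lambda_t/132)$. By (1), the query almost surely has reach at least $\lambda_t/33$. For $x\in B_t$ we have $D(x)\ge D(X_t)/2$ and $\sigma_n(x)\le2\lambda_t$. The first of these gives
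$$\omega_t\le264^d\int_{B_t}D(x)^{d-s}\lambda_t^{s-d}\,dx.$$
Fix $x$, and group the focused queries with $x\in B_t$ according to $\lambda_t\in[u,2u)$, where $u=2^{i-1}\sigma_n(x)$ and $i\ge0$. Queries in one group are less than $u/33$ apart and have reach at least $u/33$. By Lemma 1 there are at most $k$ of them. Hence
$$\sum_{t:\,x\in B_t}\lambda_t^{s-d}\le2^{d+1}k\,\sigma_n(x)^{s-d}.$$
Multiply by $D(x)^{d-s}$ and integrate. ■

So the seeds bound the queries. We next show that queries create new seeds at a much lower rate.

**Lemma 7** *There is a seed process with $\Phi_n-\Phi_0\le2^{-d-4}\ell^{s-d}+Z$.*

**Proof** It suffices to find a seed process with
$$\Phi_n-\Phi_0\le\frac\gamma k\,(\Omega+m\ell^s)+Z\tag{2}$$
for a small enough $\gamma$ of the form $1/C_d$. Indeed, Lemma 6 and the bounds $m\ell^s\le K_0k\ell^{s-d}$ and $\Phi_0\le2^d\ell^{s-d}$ then give
$$\Phi_n-\Phi_0\le\gamma C_d(\Phi_n-\Phi_0)+\gamma C_d\,\ell^{s-d}+Z,$$
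with $C_d$ independent of $\gamma$. Since $\Phi_n$ is finite, we can rearrange.

Suppose first that $\nu\le1/(kC_0^d)$. Let $S_t$ consist of the wrongly labeled points of $Q_t\cap U$. If one of the $k$ nearest neighbors of a point $y$ is wrong, that neighbor is a seed or lies outside $U$, so $\sigma_t(y)\le r_t(y)$. This proves (1) for wrong predictions, and for the active set of (H). Under (V), an active $x$ lies within $r_t(y)/2$ of such a $y$, so $\sigma_t(x)\le\frac32r_t(y)\le3r_t(x)$.

Now apply Lemma 5, and then Lemma 2(a) in the filtration that reveals $X_t$ and the query decision before $Y_t$:
$$\Phi_n-\Phi_0\le C_d\sum_{t\le n}\omega_t1(Y_t\ne b)\le2C_d\,\nu\,\Omega+Z.$$
This gives (2) if $C_0$ is large enough.

In the remaining case, the rule is (V) and $k$ is large. There (2) follows from Lemma 13 in the appendix, which places seeds at wrong votes in place of wrong labels. ■

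### 3.4. Two consequences

**Lemma 8** *With probability at least $1-Ce^{-\sqrt m/C}$, the following holds for all $t\in[n/2,n]$. The set $H_t=\{x\in U':x\in A_t\text{ or }T_t(x)\ne b\}$ has less than half the volume of $U'$.*

**Proof** We may assume that $m$ is large, and take $\ell=(K_0k/m)^{1/d}\le1/4$.

Except with probability $e^{-m/16}$, at least $m/4$ background queries fall in $U$ by time $\lceil n/2\rceil$. The first $\lceil m/4\rceil$ background queries in $U$ are i.i.d. from $\mu$ conditioned on $U$. For $x\in U'$, the number of these in $B(x,\ell/66)$ is binomial with mean at least $32k$. By Chebyshev's inequality, it is below $k$ with probability at most $1/8$.

Moving one of these points changes the fraction of such $x$ in $U'$ by at most $C/m$. By the bounded differences inequality (McDiarmid, 1989), that fraction is at most $1/4$, except with probability $e^{-m/C}$. So we may assume that $r_t\le\ell/66$ on three quarters of $U'$, for all $t\ge n/2$.

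For almost every $x\in H_t$ with $r_t(x)\le\ell/66$, property (1) gives $\sigma_n(x)\le\ell/2$, whereas $\sigma_0(x)=\ell$. The integrand of $\Phi$ has thus grown by at least $\ell^{s-d}/2$ at $x$. By Lemma 7, these points have volume at most $2^{-d}/8+2\ell^{d-s}Z$. Since $\ell^{s-d}\ge\sqrt m/C$, the second term is below $2^{-d}/8$ except with probability $Ce^{-\sqrt m/C}$. Finally, $\mathrm{vol}(U')=2^{-d}$. ■

Let $N_t=|Q_t\cap U''|$ and $v_t=\mathrm{vol}(A_t\cap U'')$.

**Lemma 9** *If $\tau=n\mu(U)\ge1$, then $N_n+\mu(U)\sum_{t<n}v_t\le C\tau^s(1+Z)$.*

**Proof** Since $c\ge0.99$, we have $m\le100\,\mu(U)\,n^{0.01}\le100\,\tau^{s/2}$. Take $\ell=(1+m)^{-1/d}$. Lemmas 6 and 7 give $\Phi_n+\Omega\le C\tau^{s/2}+Z$.

Let $\delta=\tau^{-1/d}$, and note that $D\ge1/4$ on $U''$. A query in $U''$ with $\sigma_{t-1}(X_t)\ge\delta$ has weight at least $4^{-d}\delta^s$. So there are at most $4^d\tau^{s/d}\Omega$ such queries.

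Any other query in $U''$ lies in $U''\cap\{\sigma_{t-1}<\delta\}$, a set of volume at most $4^d\delta^{d-s}\Phi_n$. The conditional probabilities of hitting these sets sum to at most $C\tau\delta^{d-s}\Phi_n=C\tau^{s/d}\Phi_n$. Since $s/d\le s/2$, Lemma 2(a) gives the bound on $N_n$.

The conditional probability of a query in $U''$ at step $t+1$ is at least $\mu(U)v_t/C$. The other half of Lemma 2(a) therefore gives $\mu(U)\sum_{t<n}v_t\le CN_n+Z$. ■

### 3.5. A decision boundary forces queries

Let $w_t$ be the smaller of $\mathrm{vol}(U'\cap\{T_t=0\})$ and $\mathrm{vol}(U'\cap\{T_t=1\})$. The next two lemmas are deterministic.

**Lemma 10** *Under (V), $w_t\le C(1+N_t)v_t$.*

**Proof** We may assume that $|Q_t|\ge k$ and $w_t>0$. Let $E$ be the set of generic points of $U'$ with the minority prediction. For $0<\epsilon\le w_t^{1/d}/12$, let $E_\epsilon$ be the set of points of $U'$ at distance less than $\epsilon$ from $E$. Then
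$$\mathrm{vol}(E_\epsilon\setminus E)\ge\epsilon\,w_t^{1-1/d}/C.\tag{3}$$
This is immediate if $E_\epsilon$ fills three quarters of $U'$. Otherwise, by the relative isoperimetric inequality for a ball, each $E_u$ with $0<u<\epsilon$ has perimeter at least $w_t^{1-1/d}/C$ inside $U'$. Then (3) follows from the coarea formula (see Evans and Gariepy, 1992, for both).

Take a generic $x\in E_\epsilon\setminus E$. The convex set $B(x,\epsilon)\cap U'$ contains generic points with both predictions. Join two of them by a segment that avoids all points equidistant from three queried points. This is possible because those points lie in finitely many affine subspaces of codimension two.

At a point $y$ of the segment where the prediction changes, the $(k-1)$st and $k$th neighbors are exchanged. They must have opposite labels, and the other $k-2$ labels must be evenly divided. So $y$ is split. If $\mathrm{dist}(x,Q_t)\ge3\epsilon$, then $r_t(y)>2\epsilon$, and hence $x\in A_t$. It follows that
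$$\epsilon\,w_t^{1-1/d}/C\le v_t+N_t(3\epsilon)^d.$$
Take $\epsilon$ to be a small constant multiple of $w_t^{1/d}/(1+N_t)$. Since $d\ge2$, the last term is at most half the left side, and the claim follows. ■

Under (H), the active set can be a thin sliver along the decision boundary, because one label may have a close twin. The next lemma, proved in the appendix, limits how thin it can be.

**Lemma 11** *Under (H), suppose that $r_t<1/8$ on $B(0,5/8)$, and that the points of $Q_t\cap U''$ are at least $\delta$ apart, where $0<\delta\le1$. Then $w_t\le C\sqrt{N_t^3v_t/\delta}$.*

### 3.6. Proof of Theorems 3 and 4

Fix a clean ball $U$, and let $e_t=\mathrm{vol}(U'\cap\{T_t\ne b\})$. Implied constants in this subsection may depend on $U$.

*Averages over windows.* Let $I_n$ consist of the last $L_n\le n/2$ steps up to $n$. By Lemma 8, with probability tending to one, $e_t=w_t$ for all $t\in I_n$. By Lemma 9 with horizon $n+1$, both $N_n$ and $\sum_{t\le n}v_t$ have expectation $O(n^s)$. Under (V), Lemma 10 therefore gives
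$$\frac1{L_n}\sum_{t\in I_n}w_t=O_P\!\left(n^{2s}/L_n\right).$$

Under (H), background queries ensure that $r_t<1/8$ on $B(0,5/8)$ for all large $t$, almost surely. The probability that some $X_t\in U''$, $t\le n$, lands within $\delta$ of an earlier query in $U''$ is at most $2n\delta^d\,\mathbb EN_n$. So Lemma 11 applies with $1/\delta=O_P(n^{(1+s)/d})$. By Cauchy–Schwarz,
$$\frac1{L_n}\sum_{t\in I_n}w_t=O_P\!\left(\sqrt{n^{1/d+5s}/L_n}\right).$$

Since $5s=0.1$ and $e_t\le1$, we conclude that
$$\frac1{L_n}\sum_{t\in I_n}\mathbb Ee_t\to0\tag{4}$$
whenever $L_n=\lfloor n/2\rfloor$. Summing over dyadic blocks gives $\frac1n\sum_{t\le n}\mathbb Ee_t\to0$. Moreover, (4) holds with $L_n=\lceil n^{0.45}\rceil$ under (V), and under (H) when $d\ge3$.

*Individual times.* In these last two cases, it suffices to show that $\mathbb Ee_t$ is nearly constant over the shorter window. Let $n_0=n-\lfloor n^{0.98}\rfloor$ and $\theta=2^{-d-2}\mu(U)$. With probability tending to one, there is no background query in $(n_0,n]$. By Lemma 8, also with probability tending to one, $\mu(A_t)\le1-\theta$ throughout $[n_0,n]$.

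Start an auxiliary process from the labeled set at time $n_0$. It uses the same stream and rule, makes no background queries, and freezes in any state with $\mu(A)>1-\theta$. With probability tending to one, it agrees with the true process up to time $n$.

The auxiliary process is a time-homogeneous Markov chain that stays put with probability at least $\theta$. Its kernel can thus be written as $\theta I+(1-\theta)P$ for another kernel $P$. Its state after $j$ steps is distributed as that of the $P$-chain after an independent $\mathrm{Bin}(j,1-\theta)$ number of steps. The binomial laws for $j$ and $j-1$ differ by $O(j^{-1/2})$ in total variation. Hence, uniformly for $t\in I_n$,
$$|\mathbb Ee_n-\mathbb Ee_t|\le O(n^{0.45-0.49})+o(1).$$
Together with (4), this gives $\mathbb Ee_n\to0$.

*From balls to the whole space.* By (A1), $\mu$-almost every point is the center of a clean ball. Given $\epsilon>0$, choose finitely many clean balls whose inner balls $U'$ cover mass at least $1-\epsilon$. Then
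$$0\le R_t-R^*\le\mu\{T_t\ne h^*\}\le\epsilon+2\sum_Ue_t(U).$$
Also $\mathbb E|Q_n|\le\epsilon n+O(n^s)$, by Lemma 9. Since $\epsilon$ is arbitrary, both theorems follow. ■

## 4. Rates of convergence

The constants in Lemmas 8–10 do not depend on the ball. We can therefore apply them to balls that shrink toward the decision boundary, provided that the boundary is regular.

> (A3) $\mu$ is concentrated on finitely many disjoint, bounded, connected Lipschitz domains. On each of them, $h^*$ is constant, and $f$ is uniformly continuous and bounded away from zero.

**Theorem 12** *Assume (A2) and (A3). Use rule (V) with $c=0.99$, and with $k$ and $\nu$ as in Theorem 4. Then for all $n$,*
$$\mathbb E|Q_n|\le Cn^{1-1/d},\qquad\frac1n\sum_{t\le n}\mathbb ER_t-R^*\le Cn^{-1/d}.$$
*Here $C$ depends only on $d$, $k$, $\nu$, the geometry of the domains, and the bounds and modulus of continuity of $f$.*

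**Proof** Fix one domain $G$, and let $\Delta(x)=\mathrm{dist}(x,\partial G)$ for $x\in G$. We use two standard properties of Lipschitz domains. First, $\mathrm{vol}\{\Delta\le\rho\}\le C\rho$. Summing over dyadic layers, we get, for each fixed $\beta>1$,
$$\int_{\Delta\ge\rho}\Delta(x)^{-\beta}\,dx\le C\rho^{1-\beta}.\tag{5}$$
Second, $G$ is a John domain. That is, every $x\in G$ is joined to a fixed point $x_0$ by a path along which $\Delta\ge(\Delta(x)+\text{length traveled})/C$.

For a small constant $\kappa$, every ball $U_x=B(x,\kappa\Delta(x))$ is clean. Moving along the path in steps of length $\kappa\Delta/4$ gives a chain of such balls from $U_x$ to $U_{x_0}$. Consecutive inner balls overlap in at least a $1/C$ fraction of each. All radii are at least $\Delta(x)/C$, and at most $C$ of them lie in any dyadic range.

Define $e_t(U)$ and $w_t(U)$ after rescaling $U$ to the unit ball. Suppose the right label is predicted on more than half of the inner ball of $U_{x_0}$, and that the same fails for $U_x$. Then it holds for one and fails for the other of two consecutive balls in the chain. Every point of their overlap is in the minority for one of the two, so their values of $w_t$ sum to at least $1/C$. In all cases, therefore,
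$$e_t(U_x)\le C\sum_{U\text{ in chain}}w_t(U)+1\!\left(e_t(U_{x_0})\ge2^{-d-1}\right).$$
By Lemma 8, the indicator has expectation at most $C\exp(-t^{0.005}/C)$, which is summable in $t$.

Let $\rho$ be a large constant multiple of $n^{-1/d}$, and suppose $\Delta(x)\ge\rho$. Then every ball in the chain has $n\mu(U)\ge1$. Lemmas 9 and 10 give $\mathbb E\sum_{t\le n}w_t(U)\le Cn(n\mu(U))^{2s-1}$. Summing this along the chain, and applying Lemma 9 to $U_x$ itself, we obtain
$$\mathbb E\sum_{t\le n}e_t(U_x)\le Cn^{2s}\Delta(x)^{-d(1-2s)}+C,\qquad\mathbb E|Q_n\cap U_x'|\le Cn^s\Delta(x)^{ds}.\tag{6}$$

A point $z$ lies in $U_x'$ whenever $|x-z|<\kappa\Delta(z)/4$. By Fubini's theorem, any measure $\lambda$ on $G$ thus satisfies
$$\lambda\{\Delta\ge2\rho\}\le C\int_{\Delta\ge\rho}\lambda(U_x')\,\Delta(x)^{-d}\,dx.$$
Apply this to $\mu$ restricted to $\{T_t\ne h^*\}$, and to the counting measure of $Q_n$. Then use (6) and (5), with $\beta=d(1-2s)$ and $\beta=d(1-s)$ respectively. Both exponents exceed 1.

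On $\{\Delta\ge2\rho\}$, the expected cumulative error mass and the expected number of queries are therefore both at most $Cn^{1-1/d}$. The remaining strip has mass at most $C\rho$, so it adds at most $Cn^{1-1/d}$ to each. Sum over the domains. ■

Taking $q=n^{1-1/d}$, the classifier at a uniformly random time in $\{1,\dots,n\}$ has expected excess risk $O(q^{-1/(d-1)})$, at an expected cost of $O(q)$ labels. The constant is uniform, for instance, over problems in which $\mu$ is uniform on $[0,1]^d$ and the decision boundary is the graph of a 1-Lipschitz function with values in $[1/4,3/4]$. This is the order of the lower bound of Castro and Nowak (2008). When $\nu\le1/(2C_0^d)$ we may take $k=2$, and the rate is attained by a 1-NN classifier that fits every noisy label it has bought.

## Appendix A. Proof details

**Lemma 11** *Under (H), suppose that $r_t<1/8$ on $B(0,5/8)$, and that the points of $Q_t\cap U''$ are at least $\delta$ apart, where $0<\delta\le1$. Then $w_t\le C\sqrt{N_t^3v_t/\delta}$.*

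**Proof** Let $P=Q_t\cap U''$. Every point of $B(0,5/8)$ has its $k$ nearest neighbors in $P$. Fix $0<\epsilon\le1/8$. Write $\Pi_{pq}$ for the bisector of $p$ and $q$. For distinct $p,q,o\in P$, define
$$G_{pqo}=\{z\in U'\cap\Pi_{pq}:\ \mathrm{dist}(z,\Pi_{op}\cup\Pi_{oq})\le\epsilon\}.$$

We claim that $G_{pqo}$ lies in a slab of $\Pi_{pq}$ of width $32\epsilon/\delta$. This is trivial if $\epsilon\ge\delta/4$, so suppose $\epsilon<\delta/4$. Let $\alpha=|p-o|$ and $\beta=|q-o|$, and let $\vartheta$ be the angle at $o$ between $p$ and $q$. On $\Pi_{pq}$, consider the affine function
$$\psi(z)=\frac{|z-o|^2-|z-p|^2}{\alpha\beta}=\frac{|z-o|^2-|z-q|^2}{\alpha\beta}.$$
We have $|\psi(z)|=2\,\mathrm{dist}(z,\Pi_{op})/\beta=2\,\mathrm{dist}(z,\Pi_{oq})/\alpha$. So $|\psi|\le2\epsilon/\delta<1/2$ on $G_{pqo}$.

At the midpoint of $p$ and $q$, the value of $\psi$ is $\cos\vartheta$. Its gradient along $\Pi_{pq}$ has length $2\sin\vartheta/|p-q|\ge\sin\vartheta$. If this length is at least $1/8$, the claim follows. Otherwise $|\cos\vartheta|>0.99$, so $|\psi|>0.99-2/8$ on $U'\cap\Pi_{pq}$, and $G_{pqo}$ is empty. This proves the claim.

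Let $W$ be the union of $A_t\cap U''$ and the $\epsilon$-neighborhoods of all the sets $G_{pqo}$. By the claim,
$$\mathrm{vol}(W)\le v_t+CN_t^3\epsilon^2/\delta.$$

Draw $x,x'$ independently and uniformly from $U'$. With probability at least $w_t$, they receive different predictions. The segment between them then contains a point $z$ having two nearest neighbors $p,q$, equally distant and oppositely labeled.

If $z$ lies in no $G_{pqo}$, then $p$ and $q$ are the two nearest neighbors throughout $B(z,\epsilon)$, so this ball is active. In either case, $B(z,\epsilon)\subset W$. Hence the segment has length at least $\epsilon$ inside $W$, unless $|x-x'|<\epsilon$. The exception has probability at most $(2\epsilon)^d$.

Every fixed convex combination of $x$ and $x'$ has density at most $4^d$. So the expected length of the segment inside $W$ is at most $4^d\,\mathrm{vol}(W)$. Markov's inequality gives
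$$w_t\le C\left(v_t/\epsilon+N_t^3\epsilon/\delta\right).$$
Take $\epsilon=\frac18\sqrt{v_t\delta/N_t^3}$, or let $\epsilon\to0$ if $v_t=0$. ■

**Lemma 13** *In the setting of Section 3.3, let the rule be (V) and let $\nu<1/2$. There is a seed process with*
$$\Phi_n-\Phi_0\le\frac K{k^2}(\Omega+m\ell^s)+Z,$$
*where $K$ depends only on $d$ and $\nu$.*

**Proof** In this proof, $K$ denotes constants that depend only on $d$ and $\nu$.

*The seeds.* Call $y$ *suspect* if some closed ball centered at $y$ contains exactly $k$ queried points, at least half of them wrong. After step $t$, as long as some suspect $y$ has $\sigma(y,S)>16r_t(y)$, add such a point to the current seed set $S$. The eligible points form an open subset of $U$, so we may take the first eligible rational point. The procedure stops, because $r_t$ is bounded away from zero and the new seeds are therefore separated.

Afterwards, every suspect point satisfies $\sigma_t(y)\le16r_t(y)$. This covers all split points, and all generic points with a wrong prediction. If $x\in B(y,r_t(y)/2)$ with $y$ split, then $\sigma_t(x)\le33\,r_t(y)/2$ and $r_t(x)\ge r_t(y)/2$. This proves (1). It also shows that
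$$\text{each }x\in A_t\text{ lies in a ball contained in }A_t\text{ of radius at least }\sigma_t(x)/33.\tag{7}$$
Both statements are trivial while $|Q_t|<k$.

*Sites and tests.* For each $u\in\{\ell/8,\ell/16,\dots\}$, fix a maximal $u$-separated subset of $U$. A *site* is a pair $(z,u)$ with $z$ in this subset. Give it the weight $\alpha=D(z)^{d-s}u^s$, and write $B_j=B(z,ju)$. The site is *live* at step $t$ if $\sigma_{t-1}\ge3u$ throughout $B_4$. In that case $B_4\subset U$.

Let $\kappa>0$ be a small constant, chosen below. Using a fine grid, we can give each site a list of pairs $(G^-,G)$ of disjoint subsets of $B_3$, each with $\mathrm{vol}(G)\le\kappa u^d$, such that every closed ball $B\subset B_2$ satisfies $G^-\subset B\subset G^-\cup G$ for some pair. Here $G^-$ is the union of the grid cells inside $B$, and $G$ is the union of the other cells meeting $B$. The length of the list depends only on $d$ and $\kappa$.

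A *test* is a site together with one of its pairs. Put $\theta=4\cdot11^d\kappa\le1$. The increment $\phi_t$ of a test is zero if the site is not live. Otherwise,
$$\begin{aligned}\phi_t={}&1(X_t\text{ is a query in }G^-)\,\big(1(Y_t\ne b)-\nu\big)+1(X_t\text{ is a query in }G)\\&-\theta\,1(X_t\text{ is a focused query in }B_4)-a_t\,\mu(G).\end{aligned}$$

We have $|\phi_t|\le3$, and we check that $\phi_t$ has nonpositive conditional mean. The first term does, by (A2). The other three have total conditional mean
$$(1-a_t)\big(\mu(A_{t-1}\cap G)-\theta\,\mu(A_{t-1}\cap B_4)\big).$$
If $A_{t-1}$ misses $G$, this is nonpositive. If it meets $G$, then by (7) and liveness, $A_{t-1}\cap B_4$ contains a ball of radius $u/11$. So $\theta\mu(A_{t-1}\cap B_4)\ge2\kappa u^d\mu(U)\ge\mu(G)$, as required.

*Each seed makes a test large.* Suppose $y$ is added after step $t$, and let $S$ be the seed set just before. Choose the scale $u$ with $8u\le\sigma(y,S)<16u$, and charge $y$ to a site $(z,u)$ with $|y-z|<u$. By Lemma 5, adding $y$ raises $\Phi$ by at most $K\alpha$. From then on $\sigma\le2u$ on $B_1$, so this site is never charged again.

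On $B_4$ we have $\sigma(\cdot,S)\ge3u$. Since $\sigma$ only decreases with time, the site was live at all of the steps $1,\dots,t$. By (1), the focused queries in $B_4$ during these steps had reach at least $u/11$. By Lemma 1, there were at most $C_dk$ of them.

The closed ball of radius $r_t(y)<u$ about $y$ lies in $B_2$. Take a pair $(G^-,G)$ for it. Then $G^-$ contains at most $k$ queries, and $G^-\cup G$ contains at least $k/2$ wrong labels. Also $\sum_{i\le t}a_i\mu(G)\le2\kappa u^dm\le2\kappa K_0k$. So this test satisfies
$$\sum_{i\le t}\phi_i\ge\left(\tfrac12-\nu-\theta C_d-2\kappa K_0\right)k\ge\beta k,\qquad\beta=\tfrac12\left(\tfrac12-\nu\right),$$
provided $\kappa$ is small enough in terms of $d$ and $\nu$.

*Few tests become large.* Put $\bar\omega_t=\omega_t+a_t\mu(U)\ell^s\le2$, so that $\sum_{t\le n}\bar\omega_t=\Omega+m\ell^s$. We claim that
$$\sum_{\text{tests}}\alpha\,|\phi_t|\le K\bar\omega_t.\tag{8}$$
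The first three terms of $\phi_t$ vanish unless $X_t$ is a query in $B_4$ and the site is live. At each scale there are at most $K$ such tests, and they have $3u\le\sigma_{t-1}(X_t)$ and $D(z)\le2D(X_t)$. Summing over scales gives $K\omega_t$. For the last term, there are at most $Ku^{-d}$ tests at scale $u$, each contributing at most $2\kappa a_t\mu(U)u^{d+s}$. Summing over scales gives $Ka_t\mu(U)\ell^s$. This proves (8).

For each test, let $M_t$ be the running sum of its increments, stopped once it reaches $\beta k$. Set the increments to zero after that time. We have
$$(M_t)_+^2\le(M_{t-1})_+^2+2(M_{t-1})_+\phi_t+\phi_t^2.$$
Let $\zeta_t=2\sum_{\text{tests}}\alpha\,(M_{t-1})_+\phi_t$. Summing over tests and steps, and using (8),
$$(\beta k)^2\sum_{\text{charged sites}}\alpha\ \le\ \sum_{\text{tests}}\alpha\,(M_n)_+^2\ \le\ \sum_{t\le n}\zeta_t+K\sum_{t\le n}\bar\omega_t.$$

Each $\zeta_t$ has nonpositive conditional mean. By (8), $|\zeta_t|\le K_1k\bar\omega_t$ for some $K_1\ge1$ depending only on $d$ and $\nu$. Lemma 2(b), applied to $\zeta_t/(4K_1k^2)$, gives
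$$\sum_{t\le n}\zeta_t\le\frac{K_1}2\sum_{t\le n}\bar\omega_t+4K_1k^2Z.$$
Since $\Phi_n-\Phi_0\le K\sum_{\text{charged sites}}\alpha$, dividing by $(\beta k)^2$ completes the proof. ■
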